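# How Long Must a Viewer Be Starved? Optimal Loss Bursts in Loss Tolerant Multicast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In loss tolerant multicast, maximum weight policies match an offline scheduler in average loss. We ask how closely an online policy can match it in the length of loss bursts. The channel varies arbitrarily and is observed only up to the present. We assume that some offline schedule keeps each of $M$ users within a fixed tolerance on its loss pattern, such as at most $d$ losses in any $W$ sub-frames. In the worst case over the numbers of groups and resource blocks, the best burst length that can be guaranteed online is
$$\log_\beta (M\ln M)+O(1).$$
The base $\beta$ depends only on the tolerance. It is the golden ratio when the tolerance forbids two consecutive losses. The bound is attained by a bipartite matching policy that is also throughput optimal on i.i.d. channels, whereas the existing MW and MW-priority policies can starve a user for $\Omega(M)$ sub-frames. The matching lower bound uses exponentially many resource blocks, but the leading term is approached with a number independent of $M$. For single-user groups and at least $M$ resource blocks, the factor $\ln M$ disappears, and for window tolerances we find the optimum exactly.

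## I. Introduction

A video decoder can conceal scattered packet losses, but a long run of them freezes the picture. Zuhra, Chaporkar and Karandikar [1] used the first fact to design resource allocation for evolved Multimedia Broadcast Multicast Services (eMBMS). Their evolved NodeB (eNB) gives each multicast group one Physical Resource Block (PRB) per sub-frame and keeps a token queue for each User Equipment (UE). Their Maximum Weight (MW) policy meets the average loss requirements on i.i.d. channels whenever these are strictly feasible, even if feasibility is judged by an offline policy. Because of the second fact, they also proposed MW-priority, which favors UEs that have gone unserved. Its effect on bursts is shown by simulation only.

The comparison with an offline policy suggests a question. *If a scheduler that knew the future could give every UE an acceptable loss pattern, how long must an online scheduler starve some UE?*

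We answer this up to an additive constant. Knowing the future does help with bursts, by an amount that grows logarithmically with the audience. The base of the logarithm depends on which patterns are acceptable, and is not determined by their average loss.

### A. Related Literature

Counters of the time since last service were added to MW weights by Li, Li and Eryilmaz [2] to improve service regularity on stochastic channels. Window tolerances are the $(m,k)$-firm constraints of Hamdaoui and Ramanathan [3]. Andrews and Zhang [4] studied queue stability on adversarial channels that admit a good offline schedule, and we use an assumption of the same kind.

A burst is a peak in the age of information. Bhattacharjee and Sinha [5] consider the time average of the maximum age for adversarial unicast without channel knowledge. They place the competitive ratio between $\Omega(M/\ln M)$ and $2M$. With current channel knowledge, Mandal, Bhattacharjee and Sinha [6] bound the ratio for total age for two and three users. Zhang and Mo [7] enforce hard age deadlines with fractional allocations, assuming that every state reached by their algorithm admits an action meeting all deadlines. Our question is how much deadlines must be relaxed when only an offline schedule is known to exist.

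A single multicast group is an instance of Lackner's perpetual voting [8], where bursts are called dry spells. Kozachinskiy, Shen and Steifer [9] bound total dissatisfaction in that model under a condition of bounded conflicts, in part by exponential weights. To our knowledge, the optimal burst length against an offline schedule has not been determined in any of these settings.

We borrow several tools. Exponential potentials against a splitting adversary appear in Spencer's tenure game [10]. Slowly varying queue weights are due to Eryilmaz, Srikant and Perkins [11], and the exponential drift argument is due to Hajek [12]. Our base is defined by an expansion of $1$ in a non-integer base, in the sense of Rényi [13].

### B. Contributions

- We associate a base $\beta\in(1,2]$ with each tolerance on loss patterns.
- We show that MW and MW-priority, with any parameters, can produce bursts of length $\Omega(M)$ with one group and two PRBs, although an offline schedule never loses two packets in a row.
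- We propose a policy that is throughput optimal on i.i.d. channels. Whenever an offline schedule meets the tolerances, and these meet the average loss requirements with a margin, it meets those requirements and has bursts of at most $\log_\beta(M\ln M)+O(1)$.
- We prove a matching lower bound with one group and $2^M$ PRBs. It holds for randomized policies on a known Markov channel. We also give logarithmic lower bounds with a fixed number of PRBs.
- For single-user groups and at least $M$ PRBs, we show that the optimum is $\log_\beta M+O(1)$. For window tolerances it is given exactly by a Fibonacci-type recursion.

Sections II and III set up the model and the problem, and Section IV defines the base. Section V treats the policies, Section VI the lower bounds and Section VII single-user groups. Section VIII concludes. All proofs are collected in the appendix.

## II. System Model

We use the model of [1]. There are $M\ge2$ UEs, partitioned into groups $G_1,\dots,G_L$, and $N$ PRBs. The channel in sub-frame $t=1,2,\dots$ is described by the sets $D_j[t]\subseteq[M]$ of UEs that can decode their group's stream on PRB $j$.

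An *allocation* gives each group at most one PRB and gives no PRB to two groups. UE $k$ is *served*, written $\mu_k[t]=1$, if its group receives a PRB $j$ with $k\in D_j[t]$. Otherwise $\mu_k[t]=0$ and the UE suffers a loss. As in the token queues of [1], an unscheduled UE counts as suffering a loss.

A *burst* is a run of consecutive losses of one UE. We write $c_k[t]$ for the number of consecutive losses of UE $k$ immediately before sub-frame $t$, with $c_k[1]=0$. UE $k$ tolerates an average loss $\tilde\ell_k$, and $\lambda_k=1-\tilde\ell_k$.

An *online* policy sees the channel up to and including the current sub-frame, and may randomize.

## III. Problem Definition

We record the service of a UE as a binary word in which $0$ denotes a loss.

**Definition 1** (*Pattern tolerance*). A pattern tolerance is a set $X$ of finite binary words with the following properties.

- (T1) Every contiguous subword of a word in $X$, including the empty word, is in $X$.
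- (T2) $0\in X$, and $0^n\notin X$ for some $n$.
- (T3) There is an integer $R\ge1$ such that $u1^nv\in X$ for all $u,v\in X$ and $n\ge R$.

Thus some loss is acceptable, unbounded bursts are not, and enough clean reception erases the past. The main example is the *window tolerance* $X_{d,W}$, with $1\le d<W$, which allows at most $d$ losses in any $W$ or fewer consecutive sub-frames.

**Definition 2** (*Admissible channel*). Let UE $k$ have tolerance $X_k$. A channel sequence is admissible if some sequence of allocations has service indicators $y_k[t]$ with $y_k[1]\cdots y_k[t]\in X_k$ for all $k$ and $t$. We call this sequence a *witness*. It may depend on the entire future.

**Definition 3** (*Margin*). The pattern tolerances have margin $(\delta,\sigma)$, with $0<\delta\le1$ and $\sigma\ge0$, if every word of length $n$ in $X_k$ has at most $(\tilde\ell_k-\delta)n+\sigma$ zeros, for every $k$.

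For example, $X_{d,W}$ has a margin whenever $\tilde\ell_k>d/W$. By (T2), every tolerance has a margin when $\tilde\ell_k=1$.

**Definition 4** (*Optimal burst length*). The optimal burst length of a system is the least $b$ such that some online policy keeps all bursts at most $b$, with probability 1, on every admissible channel sequence. Its maximum over all systems with $M$ UEs of tolerance $X$ is denoted by $B^\star(M,X)$.

Our objective is to determine $B^\star(M,X)$ and to attain it without giving up throughput optimality.

## IV. The Base of a Pattern Tolerance

Let $X^\infty$ be the set of binary sequences $(x_0,x_1,\dots)$ such that $x_n\cdots x_1x_0\in X$ for every $n$. These are the acceptable histories, read backward from the present. For $z>1$, put
$$f(z)=\min_{x\in X^\infty}\sum_{j\ge0}x_jz^{-j}.$$

**Lemma 1.** *There is a unique $\beta\in(1,2]$ with $f(\beta)=1$. It is attained by a sequence $\xi\in X^\infty$ with $\xi_0=0$. For $X_{d,W}$, one can take $\xi_j=1$ exactly when $(j\bmod W)\ge d$, and $\beta$ is determined by*
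$$\beta^{-d}+\beta^{-d-1}+\dots+\beta^{-W}=1. \tag{1}$$

*Proof.* See Appendix A.

We call $\beta$ the *base* of $X$. Suppose that the weight of a starved UE grows by a factor $\beta$ per sub-frame. The equation $f(\beta)=1$ then says that the weight a witness has collected from this UE always covers the weight that the online policy collects on finally serving it. The upper bound rests on this accounting. The lower bound uses the pattern $\xi$, for which it is exact.

## V. Proposed Resource Allocation Algorithm

Every policy in this section chooses an allocation that maximizes $\sum_k w_k[t]\mu_k[t]$ for some weights $w_k[t]$. As observed in [1], this takes one maximum weight bipartite matching, in which the edge from group $i$ to PRB $j$ has weight $\sum_{k\in G_i\cap D_j[t]}w_k[t]$.

### A. Bursts under MW and MW-priority

The policies of [1] use queues $Q_k[t+1]=(Q_k[t]+A_k[t]-\mu_k[t])^+$, initially empty, with independent Bernoulli$(\lambda_k)$ tokens $A_k[t]$. They maximize over allocations that give every group a PRB. MW-priority has weights $Q_k[t]+s(\min\{c_k[t],\kappa\}+1)$, and MW is the case $s=0$.

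**Theorem 1.** *Let $L=1$, $N=2$, $X_k=X_{1,2}$ and $\tilde\ell_k=3/5$. There is a deterministic admissible channel on which, for all $s\ge0$ and $\kappa$, MW-priority has a burst of length at least $\lfloor M/400\rfloor$ with probability tending to $1$ as $M\to\infty$.*

*Proof.* See Appendix B.

The difficulty is specific to multicast. A linear priority takes a long time to outweigh a crowd that shares a PRB.

### B. Exponential Priority Resource Allocation $(\Gamma_\beta)$

We replace the random tokens by their mean:
$$Q_k[t+1]=(Q_k[t]+\lambda_k-\mu_k[t])^+,\qquad Q_k[1]=0.$$
Over any $n$ sub-frames ending at $t$, UE $k$ then has at most $\tilde\ell_kn+Q_k[t+1]$ losses.

Let $\beta_k$ be the base of $X_k$, and put $m=1+\ln M$ and $\alpha_k=\beta_k^{1-1/m}$. Policy $\Gamma_\beta$ uses the weights
$$w_k[t]=e^{\sqrt{Q_k[t]}}+\alpha_k^{\min\{c_k[t],\kappa\}}, \tag{2}$$
where $\kappa$ is a finite cap. It needs no channel statistics.

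For an i.i.d. channel, let $\Lambda^\circ$ be the stability region used in [1]. It consists of the vectors $\boldsymbol\lambda$ for which, for some $\delta'>0$, a randomized rule depending only on the current channel serves each UE $k$ with probability $\lambda_k+\delta'$.

**Theorem 2.** *If the channel is i.i.d. over time and $\boldsymbol\lambda\in\Lambda^\circ$, then under $\Gamma_\beta$ we have $\sup_t\mathbb E[Q_k[t]]<\infty$, and the average loss of each UE $k$ is at most $\tilde\ell_k$ with probability 1.*

*Proof.* See Appendix C.

Theorem 2 does not require an admissible channel. The next result does, but it makes no statistical assumption.

**Theorem 3.** *Let the tolerances have margin $(\delta,\sigma)$, and let $\beta_0=\min_k\beta_k$. There is a constant $C_1=C_1(\delta,\sigma,\beta_0)$ such that, if $\kappa\ge\log_{\beta_0}(M\ln M)+C_1$, then on every admissible channel $\Gamma_\beta$ has the following properties for every UE $k$.*

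1. *Every burst has length at most $\log_{\beta_k}(M\ln M)+C_1$.*
2. *Any $n$ consecutive sub-frames contain at most $\tilde\ell_kn+C_1\ln^2M$ losses.*

*Proof.* See Appendix D.

## VI. Lower Bounds for Online Policies

We say that a burst of length $b$ is *forced* in a system if there is a channel, driven by a finite Markov chain, with two properties. All its sample paths are admissible. Every online policy, even one that knows the chain and sees its current state, has a burst of length at least $b$ with probability 1. The optimal burst length is then at least $b$.

In this section and the next, all UEs have the same tolerance $X$. Define
$$r_i=1+\sum_{j=1}^{i-1}\xi_jr_{i-j}\quad(i\ge1),\qquad a_n=1+r_1+\dots+r_n\quad(n\ge0).$$

An *elimination game of length $n$* is played on $a_n$ disjoint blocks of UEs, over sub-frames numbered backward as $n,\dots,1$. In sub-frame $i$ there are $a_i$ *live* blocks, and $r_i$ of them are eliminated. One block survives. In our channels, the eliminated blocks will be those that the policy serves.

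**Lemma 2.** *We have $a_n\le C\beta^n$, where $C=\beta/(\beta-1)^2$. For every sequence of eliminations, one can mark exactly $r_i$ live blocks in each sub-frame $i$ so that the survivor is always marked, and a block eliminated in sub-frame $e$ is marked in sub-frame $i\ge e$ if and only if $\xi_{i-e}=1$.*

*Proof.* See Appendix E.

The marks describe a witness. One game forces a burst of $\log_\beta M-O(1)$. To go further, we reuse eliminated UEs to build about $\ln M$ starved blocks of different ages, and then play a game among these blocks.

**Theorem 4.** *With one group and $N\ge2^M$, a burst of length $\log_\beta(M\ln M)-C_2$ is forced, where $C_2$ depends only on $X$.*

*Proof.* See Appendix F.

Combining this with Theorem 3 for $\tilde\ell_k=1$ gives our main result.

**Corollary 1.** *For every pattern tolerance $X$ with base $\beta$,*
$$B^\star(M,X)=\log_\beta(M\ln M)+O(1),$$
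*where the constant depends only on $X$.*

Theorem 3 therefore shows that throughput optimality, and average loss requirements with a fixed margin, cost at most an additive constant in the worst-case burst. The logarithmic growth does not depend on having many PRBs.

**Theorem 5.** *With one group, bursts of the following lengths are forced:*

1. *$\lfloor\log_2M\rfloor$, if $N\ge2$;*
2. *$d\lfloor\log_{d+1}M\rfloor$, if $X=X_{d,W}$ and $N\ge d+1$;*
3. *$(1-\varepsilon)\log_\beta M-C_3$, for any $\varepsilon>0$, if $N\ge N_0$, where $N_0$ and $C_3$ depend only on $\varepsilon$ and $X$.*

*Proof.* See Appendix G.

## VII. Groups with a Single User

Suppose that every group has one UE. Let $\Gamma_O$ be the oldest-first policy, with weights $w_k[t]=c_k[t]+1$. For a window tolerance, define
$$F_i=1\quad(0\le i<d),\qquad F_i=\sum_{j=d}^{\min\{i,W\}}F_{i-j}\quad(i\ge d). \tag{3}$$

**Theorem 6.** *Let $L=M$ and $N\ge M$.*

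1. *The optimal burst length is $\log_\beta M+O(1)$, and $\Gamma_O$ attains this bound.*
2. *For $X=X_{d,W}$, the optimal burst length is exactly $\max\{b:F_b\le M\}$, and $\Gamma_O$ attains it.*

*The upper bounds hold for every $N$.*

*Proof.* See Appendix H.

Thus the term $\log_\beta\ln M$ in Corollary 1 is the worst-case cost of sharing a PRB. For $X_{1,2}$, the $F_i$ are the Fibonacci numbers. Table I is computed from (1) and (3). Its last two rows allow the same average loss but have different bases.

**Table I.** Bases, and exact optimal bursts for 1000 single-user groups with $N\ge1000$.

| $(d,W)$ | $d/W$ | $\beta$ | Optimal burst |
|---|---|---|---|
| $(1,2)$ | 50% | 1.618 | 15 |
| $(2,5)$ | 40% | 1.534 | 17 |
| $(4,10)$ | 40% | 1.354 | 25 |

## VIII. Conclusions

On channels that admit an acceptable offline schedule, the worst-case online burst length is $\log_\beta(M\ln M)+O(1)$. A change of weights in MW-priority attains this bound and preserves throughput optimality. Our lower bounds show that such bursts occur, but say nothing about how often. We have not determined the leading constant for a fixed number of PRBs, or whether the term $\log_\beta\ln M$ appears with polynomially many PRBs.

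## Appendix

### A. Proof of Lemma 1

By (T1) and (T3), padding a word of $X$ with ones on either side gives a word of $X$. Hence $(0,1,1,\dots)\in X^\infty$, and $f(2)\le1$.

The set $X^\infty$ is compact, so the minimum defining $f$ is attained. The sums are uniformly Lipschitz in $z$ on compact subsets of $(1,\infty)$, so $f$ is continuous. By (T1) and (T2), runs of zeros in $X^\infty$ have bounded length. Therefore $f$ is strictly decreasing, and $f(z)\to\infty$ as $z\downarrow1$. This gives a unique $\beta$. A minimizer $\xi$ has infinitely many ones, so $\xi_0=1$ would make its sum exceed $1$.

For $X_{d,W}$, each index range $[iW,(i+1)W)$ contains at least $W-d$ ones. Their contribution is smallest when they occupy the last $W-d$ places. The stated $\xi$ does this in every range and lies in $X^\infty$. So $f(z)=(1-z^{-W})^{-1}\sum_{j=d}^{W-1}z^{-j}$, which gives (1). ∎

### B. Proof of Theorem 1

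Let $T=\lfloor M/10\rfloor$. The channel has three phases.

- For $t\le T$, $D_1=[M]\setminus\{1\}$ and $D_2=\{1,2\}$.
- For $t=T+1$, $D_1=D_2=[M]$.
- For $t>T+1$, $D_1=[M]\setminus\{2\}$ and $D_2=\{2\}$.

Alternating between the PRBs never gives a UE two consecutive losses, so the channel is admissible.

Call UEs $3,\dots,M$ the crowd. Since $\lambda_k=2/5$, we have $\lambda_k^2>1/8$ and $\lambda_k>1/3+1/20$. By Hoeffding's inequality and a union bound, both of the following hold with probability tending to 1.

- For every $t\le T$, at least $M/8$ crowd UEs receive tokens in both $t$ and $t+1$.
- UE 1 receives at least $\lceil T/3\rceil+T/20+1$ tokens in the first phase.

In the first phase, UE 1 has weight at most $T+sT$. If PRB 2 is used in sub-frame $t$, the crowd has weight at least $M/8+s(M-2)>T+sT$ in sub-frames $t+1$ and $t+2$. PRB 1 is then used in these sub-frames, as long as they belong to the first phase. So UE 1 is served at most $\lceil T/3\rceil$ times in that phase, and $Q_1[T+2]\ge T/20$. UE 2 has always been served, so $Q_2[T+2]=c_2[T+2]=0$.

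In sub-frame $T+1+i$, PRB 2 has weight at most $i-1+si$. PRB 1 has weight at least $T/20-(i-1)+s(M-1)$. For $1\le i\le T/40$ the latter is larger, so UE 2 is not served. ∎

### C. Proof of Theorem 2

For $q\ge0$, put
$$g(q)=e^{\sqrt q},\qquad \hat g(q)=\int_0^qg(u)\,du=2(\sqrt q-1)e^{\sqrt q}+2.$$
The function $\hat g$ is convex and increasing, and $\hat g/g$ is nondecreasing. For $q,a\ge0$,
$$g(q)-2\le\hat g(q)\le2\sqrt q\,g(q),\qquad g(q+a)\le e^{\sqrt a}g(q). \tag{4}$$

The following estimate is used here and in Appendix D.

**Lemma 3.** *For $\varepsilon>0$ and $\sigma\ge0$ there is a constant $K$ with the following property. Suppose that $0\le q\le p\le q+\sigma$, $|\Delta|\le2$ and $0\le p'\le q+\sigma+1$, and that $p'\le p+\Delta$ if $q\ge1$. Then*
$$\hat g(p')\le\hat g(p)+(\Delta+\varepsilon)g(q)+K.$$

*Proof.* Choose $q_0\ge2$ such that $|g(u)-g(q)|\le\varepsilon g(q)/2$ whenever $q\ge q_0$, $u\ge0$ and $|u-q|\le\sigma+2$. For $q\ge q_0$, apply the mean value theorem to $\hat g(p+\Delta)-\hat g(p)$. For $q<q_0$, the choice $K=\hat g(q_0+\sigma+1)+2g(q_0)$ suffices. ∎

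We omit time indices and use primes for values in the next sub-frame. Let $y$ be the service vector of the randomized rule in the definition of $\Lambda^\circ$. Since $\Gamma_\beta$ maximizes weight and $\alpha_k\le2$,
$$\sum_kg(Q_k)\mu_k\ge\sum_kg(Q_k)y_k-2^\kappa M.$$
Let $\Phi=\sum_k\hat g(Q_k)$, and let $\mathcal F$ be the history before the current channel is drawn. Lemma 3 with $\sigma=0$, $\Delta=\lambda_k-\mu_k$ and $\varepsilon=\delta'/2$ gives
$$\mathbb E[\Phi'-\Phi\mid\mathcal F]\le-\frac{\delta'}2\sum_kg(Q_k)+(K+2^\kappa)M.$$

Put $V=\hat g^{-1}(\Phi)$ and $U=(\Phi'-\Phi)/g(V)$. Then $Q_k\le V$ for every $k$, and $|U|\le eM$ by (4). Convexity gives $V'\le V+U$. Since $\hat g/g$ is nondecreasing, $\sum_kg(Q_k)\ge g(V)$. Hence $\mathbb E[U\mid\mathcal F]\le-\delta'/4$ whenever $V$ exceeds some constant $v_0$.

Take $\eta=\delta'/(8e^2M^2)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
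$$\mathbb E[e^{\eta V'}]\le(1-\eta\delta'/8)\,\mathbb E[e^{\eta V}]+e^{\eta(v_0+eM)}.$$
So $\sup_t\mathbb E[e^{\eta Q_k[t]}]<\infty$. By the Borel–Cantelli lemma, $Q_k[t]/t\to0$ with probability 1, which gives the bound on the average loss. ∎

### D. Proof of Theorem 3

Fix a witness $y$, and put $y_k[t]=1$ for $t\le0$. We build a potential that depends on both the policy and the witness. In the first two steps we omit the index $k$.

*Step 1: The priority term.* Let $Y[t]=\sum_{j\ge1}y[t-j]\beta^{-j}$. The padded history of the witness lies in $X^\infty$, so $f(\beta)=1$ gives
$$y+Y\ge1,\qquad Y'=\frac{y+Y}{\beta},\qquad \frac1\beta\le Y\le\frac1{\beta-1}. \tag{5}$$
Define $H=\beta\alpha^{c-1}Y$, so that $H\ge\alpha^{c-1}$. Since $\alpha/\beta=\beta^{-1/m}$,
$$\beta^{-1/m}H+\alpha^c(y-\mu)=\alpha^c(Y+y-\mu).$$
If $\mu=0$, the right side equals $H'$. If $\mu=1$, it is nonnegative by (5), and $H'\le\beta/(\beta-1)$. In both cases,
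$$H'\le\Big(1-\frac{\ln\beta_0}{2m}\Big)H+\alpha^c(y-\mu)+\frac{\beta_0}{\beta_0-1}, \tag{6}$$
where we used $e^{-x}\le1-x/2$ on $[0,1]$.

*Step 2: The queue term.* Let $Z[1]=0$ and $Z'=(Z+\lambda+\delta-y)^+$. The margin gives $0\le Z\le\sigma$. Put $P=Q+\sigma-Z$, so that $Q\le P\le Q+\sigma$ and $0\le P'\le Q+\sigma+1$. If $Q\ge1$, then $P'\le P+y-\mu-\delta$. Lemma 3 with $\varepsilon=\delta/2$, followed by (4), gives
$$\hat g(P')\le\hat g(P)-\delta_1g(P)+g(Q)(y-\mu)+K, \tag{7}$$
where $\delta_1=\delta e^{-\sqrt\sigma}/2$.

*Step 3: Induction.* Let $\Psi=\sum_k(\hat g(P_k)+H_k)$ and $K'=K+\beta_0/(\beta_0-1)$. Choose $J$ so large that
$$J\ge\hat g(\sigma)+\frac{\beta_0}{\beta_0-1}\quad\text{and}\quad\gamma J\ge K',\qquad\text{where }\gamma=\min\Big\{\frac{\delta_1}{4+2\ln(3J)},\frac{\ln\beta_0}2\Big\}.$$
We claim that $\Psi\le JMm$ in every sub-frame. This holds initially. Suppose it holds now.

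From $\alpha_k^{c_k-1}\le JMm$ we get
$$c_k\le1+\Big(1+\frac1{\ln M}\Big)\log_{\beta_k}(JMm)\le\log_{\beta_k}(M\ln M)+C_1 \tag{8}$$
for a suitable $C_1$. Hence $c_k\le\kappa$, and the cap in (2) has no effect. The witness's allocation is available to the policy, so
$$\sum_k\big(g(Q_k)+\alpha_k^{c_k}\big)(y_k-\mu_k)\le0. \tag{9}$$
By (4),
$$\sqrt{P_k}\le\ln(JMm+2)\le(2+\ln(3J))m, \tag{10}$$
and therefore $\delta_1g(P_k)\ge(\gamma/m)\hat g(P_k)$. Summing (6) and (7) over $k$ and using (9), we obtain
$$\Psi'\le(1-\gamma/m)\Psi+K'M\le JMm.$$

This proves the claim. Part 1 is (8). Part 2 follows from $Q_k\le P_k$ and (10), after increasing $C_1$. ∎

### E. Proof of Lemma 2

Since $\sum_j\xi_j\beta^{-j}=1$, the numbers $u_i=r_i\beta^{-i}$ satisfy $u_i\le\beta^{-i}+\max_{j<i}u_j$, with an empty maximum read as $0$. So $u_i\le1/(\beta-1)$. Summing, and using $C\ge1$, gives $a_n\le C\beta^n$.

With the stated marking, the number of marked blocks in sub-frame $i$ is $1+\sum_{e=1}^i\xi_{i-e}r_e$. This equals $r_i$ because $\xi_0=0$. ∎

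### F. Proof of Theorem 4

*Step 1: From games to channels.* A *round* consists of finitely many elimination games. Games that run at the same time use disjoint UEs. A UE is live while it belongs to a live block. We require that an eliminated UE not be live during the next $R$ sub-frames.

In each sub-frame, create one PRB for every way of choosing the prescribed number of live blocks in every running game. It is decodable exactly by the chosen blocks and by all UEs that are not live. There are at most $2^M$ such PRBs. Any remaining PRBs duplicate one of them.

For every sequence of eliminations, consider the schedule that uses the PRB of the blocks marked in Lemma 2. It serves a UE at all times, except during a game in which that UE is eliminated. From the start of such a game until the elimination, the UE's word is $\xi_j\cdots\xi_1\xi_0\in X$ for some $j$. Two such words are separated by at least $R$ ones. By (T1) and (T3), this schedule is a witness.

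Now draw each sub-frame's eliminations uniformly at random, independently of the policy's choice. Repeat the round forever, separating rounds by $R$ sub-frames in which every UE decodes every PRB. This channel is driven by a finite Markov chain, and all its sample paths are admissible.

Whatever the policy chooses, at least one possible elimination removes all the live blocks it has served. This happens throughout a round with conditional probability bounded away from zero. With probability 1 it therefore happens in some round. In that round, a UE is not served while it is live and not being eliminated. So a burst of length $b$ is forced if every round has a UE that stays live, without elimination, for $b$ consecutive sub-frames.

*Step 2: The round.* Put
$$K_0=\frac{(R+1)C^2\beta}{\beta-1},\qquad T=\lfloor\log_\beta(M/K_0)\rfloor.$$
By increasing $C_2$, we may assume $T\ge1$. Let $h$ be the largest integer with $a_h\le T$, and put $n=a_h$. Lemma 2 gives $h>\log_\beta(T/C)-1$. The round has three stages.

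- *Stage 1* has $n$ sub-frames, numbered $n,\dots,1$. In sub-frame $i$, start a game of length $i$ on $a_i$ blocks of $a_{T-i}$ UEs each. Use UEs that were not live in the preceding $R$ sub-frames. All these games end together. Game $i$ leaves one block of $a_{T-i}$ UEs that has been live for $i$ sub-frames.
- *Stage 2* is a game of length $h$ on these $n=a_h$ surviving blocks.
- *Stage 3* starts from the survivor of Stage 2, say that of game $i$. Split it into $a_{T-i}$ single UEs and play a game of length $T-i$ on them.

We check that Stage 1 has enough UEs. The number needed to be live in its sub-frame $e$ is
$$\sum_{i=e}^na_ea_{T-i}\le C^2\sum_{i\ge e}\beta^{T+e-i}=\frac{C^2\beta^{T+1}}{\beta-1}\le\frac M{R+1}.$$
So at least $M/(R+1)$ UEs were not live in the preceding $R$ sub-frames. By the same inequality, this is enough for the new game.

The final survivor stays live, without elimination, for
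$$i+h+(T-i)=T+h\ge\log_\beta M+\log_\beta\ln M-C_2$$
sub-frames. ∎

### G. Proof of Theorem 5

Fix $n\ge1$ and let $p=\lfloor\log_{a_n}M\rfloor$. Divide $a_n^p$ UEs into $a_n$ equal blocks and play a game of length $n$. Divide the survivor into $a_n$ equal blocks and repeat, for $p$ games in all. Only one game runs at a time. By Step 1 of Appendix F, a burst of length $np$ is forced if $N\ge\max_{i\le n}\binom{a_i}{r_i}$.

For part 1, take $n=1$, so that $r_1=1$ and $a_1=2$.

For part 2, take $n=d$. Since $\xi_j=0$ for $j<d$, we have $r_i=1$ and $a_i=i+1$ for $i\le d$.

For part 3, Lemma 2 gives
$$np\ge\frac{n}{n+\log_\beta C}\log_\beta M-n.$$
Choose $n$ so that the fraction is at least $1-\varepsilon$, and take $N_0=2^{a_n}$. ∎

### H. Proof of Theorem 6

*Upper bounds.* With single-user groups, the sets of UEs that can be served together are the independent sets of a transversal matroid. A maximum weight independent set for positive weights contains a basis of every set of the form $\{k:w_k\ge\theta\}$. So for every $\theta$, policy $\Gamma_O$ serves at least as many UEs of $\{k:c_k[t]\ge\theta\}$ as the witness does.

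Consider a burst of length $b$, and number its sub-frames backward as $b,\dots,1$. For $0\le i\le b$, let $U_i$ be the set of UEs not served in any of the sub-frames $b,\dots,i+1$, and let $v_i=|U_i|$. Then $v_b=M$ and $v_0\ge1$. In sub-frame $i$, we have $U_i=\{k:c_k\ge b-i\}$. Writing $O_i$ for the set served by the witness, we get
$$v_i-v_{i-1}\ge|O_i\cap U_i|. \tag{11}$$

For part 1, let $S_i=\beta^{b-i}\sum_{k\in U_i}Y_k$. Here $Y_k$ is as in Appendix D, evaluated at the start of sub-frame $i$, or just after the burst if $i=0$. By (5) and (11), with all terms taken in sub-frame $i$,
$$S_{i-1}=\beta^{b-i}\sum_{k\in U_{i-1}}(Y_k+y_k)\le\beta^{b-i}\sum_{k\in U_i}(Y_k+y_k-\mu_k)\le S_i.$$
Thus $\beta^{b-1}\le S_0\le S_b\le M/(\beta-1)$, and $b\le\log_\beta M+O(1)$.

For part 2, let $d\le i\le b$ and $n=\min\{i,W\}$. A UE that lies in exactly the first $p$ of the nested sets $U_i\supseteq\dots\supseteq U_{i-n+1}$ is served by the witness in at least $(p-d)^+$ of the corresponding $p$ sub-frames. Summing (11) therefore gives
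$$v_i-v_{i-n}\ge\sum_{j=0}^{n-1}|O_{i-j}\cap U_{i-j}|\ge\sum_{j=d}^{n-1}v_{i-j}.$$
Since every $v_i\ge1$, induction with (3) gives $v_i\ge F_i$. Hence $F_b\le M$.

*Lower bounds.* For part 1, play one elimination game on single UEs, with the largest length $n$ such that $a_n\le M$. In sub-frame $i$, let $r_i$ PRBs be decodable by everyone, and let the others be decodable only by UEs that are not live. A policy can serve at most $r_i$ live UEs. Since $N\ge M$, a witness can serve the marked UEs together with all UEs that are not live. Randomizing and repeating as in Appendix F forces a burst of length $n\ge\log_\beta(M/C)-1$.

For part 2, put $e_1=1$ and $e_i=F_i-F_{i-1}$ for $i\ge2$. Note that $F_1=F_0=1$. With $\pi(z)=z^d+\dots+z^W$, recursion (3) and Lemma 1 give the formal power series identities
$$\sum_{i\ge0}F_iz^i=\frac{1+z+\dots+z^{d-1}}{1-\pi(z)},\qquad 1-\sum_j\xi_jz^j=\frac{1-\pi(z)}{1-z^W}.$$
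Consequently,
$$\sum_{i\ge1}e_iz^i=(1-z)\Big(\sum_{i\ge0}F_iz^i-1\Big)=\frac{z(1-z^W)}{1-\pi(z)}=\frac z{1-\sum_j\xi_jz^j}.$$
So $e_i\ge0$, and
$$e_i=\sum_{j=1}^{i-1}\xi_je_{i-j}\qquad(i\ge2). \tag{12}$$

Let $b\ge1$ satisfy $F_b\le M$, and start with $F_b$ live UEs. In sub-frame $i=b,\dots,2$, let $e_i$ PRBs be decodable by everyone, and eliminate $e_i$ live UEs. All other PRBs are decodable only by UEs that are not live. One UE remains live in sub-frame 1. It can decode no PRB there, and we regard it as eliminated in that sub-frame.

The witness serves all UEs that are not live. It serves a UE eliminated in sub-frame $e$ during sub-frame $i\ge e$ exactly when $\xi_{i-e}=1$. By (12), it serves exactly $e_i$ live UEs in sub-frame $i\ge2$, and it serves none in sub-frame 1. So the witness is feasible, and its words lie in $X$.

If the eliminations include every live UE that the policy serves, the last UE is unserved in all $b$ sub-frames. Randomizing and repeating as before forces a burst of length $b$. ∎

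## References

[1] S. ul Zuhra, P. Chaporkar and A. Karandikar, "Resource allocation for loss tolerant video streaming in eMBMS," arXiv:1903.07904, 2019.

[2] B. Li, R. Li and A. Eryilmaz, "Throughput-optimal scheduling design with regular service guarantees in wireless networks," *IEEE/ACM Trans. Networking*, vol. 23, 2015.

[3] M. Hamdaoui and P. Ramanathan, "A dynamic priority assignment technique for streams with (m,k)-firm deadlines," *IEEE Trans. Computers*, vol. 44, 1995.

[4] M. Andrews and L. Zhang, "Scheduling over nonstationary wireless channels with finite rate sets," *IEEE/ACM Trans. Networking*, vol. 14, 2006.

[5] R. Bhattacharjee and A. Sinha, "Competitive algorithms for minimizing the maximum age-of-information," arXiv:2005.05873, 2020.

[6] A. Mandal, R. Bhattacharjee and A. Sinha, "Optimizing age-of-information in adversarial environments with channel state information," arXiv:2109.12353, 2021.

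[7] W. Zhang and W. Mo, "Real-time hard peak age-of-information safety with no-regret learning," arXiv:2607.27626, 2026.

[8] M. Lackner, "Perpetual voting: Fairness in long-term decision making," in *Proc. AAAI*, 2020.

[9] A. Kozachinskiy, A. Shen and T. Steifer, "Optimal bounds for dissatisfaction in perpetual voting," arXiv:2501.01969, 2025.

[10] J. Spencer, "Randomization, derandomization and antirandomization: Three games," *Theoretical Computer Science*, vol. 131, 1994.

[11] A. Eryilmaz, R. Srikant and J. R. Perkins, "Stable scheduling policies for fading wireless channels," *IEEE/ACM Trans. Networking*, vol. 13, 2005.

[12] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, 1982.

[13] A. Rényi, "Representations for real numbers and their ergodic properties," *Acta Math. Acad. Sci. Hungar.*, vol. 8, 1957.
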